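\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bW}{\mathbf W}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Wc}{\mathcal W}
\newcommand{\nb}{\bar n}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\abs}{abs}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Err}{Err}

\title{Output Rank Is Not Sample Rank:\\ A Quadratic Threshold for Sampling\\ from Data-Independent Denoising Heads}
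\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A denoising network with an output head of rank $d$ cannot fit a target of higher rank. The resulting loss floor supports the rule that a diffusion model should be as wide as its tokens. We ask what can be \emph{sampled} from such a network, provided it reads its whole input and accurately learns the part of the denoiser that its head can express. The data are bounded, with known mean and radius, token dimension $n$ and intrinsic dimension $k$, measured by the rate--distortion function. Three results answer the question at any fixed small Wasserstein error. First, the usual ODE samplers can need rank $\Omega(n)$ even when $k=O(\log n)$, and so can every sampler if the head is the one that minimises the loss. Second, a frozen Gaussian head of rank $O(k^2)$ suffices for every distribution, whatever its linear rank. The training objective is unchanged, and a new polynomial-time sampler rebuilds the missing coordinates of the denoiser from the polar factor of the network's Jacobian. Third, the square is necessary. For $k\lesssim d\lesssim\min\{n,k^2\}$ and any head chosen independently of the data, a sampler that is told only the mean and radius needs $\exp(\Omega(k^2/d))$ queries in the worst case, even if the network's mean-square error is $\exp(-\Omega(k^2/d))$. In this model, with polynomially many queries and inverse-polynomial error, the critical rank is therefore $\min\{n,k^2\}$ up to a factor $\log n$, for $\log n\lesssim k\lesssim n$.
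\end{abstract}

\section{Introduction}\label{sec:intro}

Diffusion and flow models are now trained on tokens with hundreds of channels, and they can fail when the network is not wider than a token. \citet{rae} explain this by a lower bound on the training loss. \citet{jit} argue that narrow networks should work if they predict clean data, because clean data are low-dimensional. \citet{source} make both views precise through the \emph{reducible error} of a network whose outputs lie in a subspace of dimension $d$. For clean-data prediction this error vanishes once $d$ reaches the dimension of the \emph{linear span} of the data.

Their analysis leaves two gaps. A curved manifold, or a mixture of a few hundred points, can have small intrinsic dimension and still span every direction, so the theory does not say whether nonlinear low-dimensional structure helps a narrow network. It also concerns the fitted field, and the passage from field errors to samples is listed there as an open direction.

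Both gaps meet in one question. Suppose a network has learned $d$ fixed linear measurements of the denoiser, at every noise level, and nothing else. Has it learned enough to generate all $n$ coordinates? We show that the answer is governed by the \emph{square} of the intrinsic dimension $k$.

The positive half rests on a difference between the denoiser and its increments. The values of the denoiser can fill all $n$ directions. Its increments along the sampling process are driven by the posterior covariance, whose trace is controlled by $k$. A positive matrix of small trace is nearly of low rank in Frobenius norm, and the Jacobian of a random head is a sketch of this matrix. A sampler can therefore start from the mean and add up reconstructed increments. The accumulated squared error is of order $k/d$, relative to the squared radius of the data. It is harmless if it stays below the noise variance at which the data are resolved, which is of order $1/k$. This gives $d\approx k^2$, and a lower bound shows that the calculation is tight.

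\paragraph{Contributions.}
All results concern Gaussian noise, bounded data and the class of \citet{source}, in which the output is narrow and the input is not.
\begin{enumerate}
\item \emph{A barrier for current practice} (Theorem~\ref{thm:barrier}). There are data with $k=O(\log n)$ on which the usual ODE samplers need rank $\Omega(n)$. There are also such data on which the loss-minimising head of rank below $n/5$ is useless to every sampler.
\item \emph{A sampler that removes the barrier} (Theorem~\ref{thm:upper}). A frozen Gaussian head of rank $O(k^2/\delta^4)$, learned to accuracy $\mathrm{poly}(\delta/k)$, gives Wasserstein error $2\delta$ relative to the radius. The sampler needs only the mean and radius of the data. The rank and the number of steps do not depend on $n$, and the number of network evaluations is linear in $n$.
\item \emph{A matching lower bound} (Theorem~\ref{thm:lower}, Corollary~\ref{cor:critical}). For data-independent heads and worst-case inverse-polynomial errors, no sampler with the same knowledge and polynomially many queries improves on $\min\{n,k^2\}$ by more than a logarithm. In this model the rank must be proportional to the token dimension when $k\gtrsim\sqrt{n\log n}$, and need not be when $k\ll\sqrt n$.
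\end{enumerate}

\section{Setting: what a narrow head learns}\label{sec:setting}

The latent $x$ is a grid of $T$ tokens in $\R^n$, viewed as a vector of dimension $\nb=Tn$. Its law $Q$ has mean zero and is supported in the ball of radius $R$. A known nonzero mean is subtracted first. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

\subsection{The path and the denoiser}

We use the chord path $z=(1-t)x+t\xi$ with standard Gaussian $\xi$. Put $\gamma=(1-t)^2/t^2$ and $y=(1-t)z/t^2$. Then $y$ has the law of
\[
 y_\gamma=\gamma x+\mathsf B_\gamma ,
\]
where $\mathsf B$ is a Brownian motion independent of $x$. Write
\[
 D_\gamma=\E[x\mid y_\gamma],\qquad A_\gamma=\Cov(x\mid y_\gamma),\qquad \Ic(\gamma)=\text{the mutual information of $x$ and $y_\gamma$}.
\]
We regard $D_\gamma$ and $A_\gamma$ both as functions of $y$ and as processes. The following facts are standard \citep{eldan,eam,gsv}. Given $y_\gamma$, the earlier path is a Brownian bridge independent of $x$. There is a Brownian motion $\widetilde{\mathsf B}$ in the filtration of $y$ such that
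\begin{equation}\label{eq:facts}
 \nabla_yD_\gamma=A_\gamma,\qquad dD_\gamma=A_\gamma\,d\widetilde{\mathsf B}_\gamma,\qquad \int_0^\Gamma\E\tr A_\gamma\,d\gamma=2\,\Ic(\Gamma).
\end{equation}
Finally, $\tr A_\gamma\le R^2$, and $\E\tr A_\gamma$ is nonincreasing, so that $\E\tr A_\gamma\le2\,\Ic(\gamma)/\gamma$.

\begin{definition}[Intrinsic dimension]
The intrinsic dimension of $Q$ at resolution $\delta$, written $k_\delta(Q)$, is the infimum of the mutual information of $x$ and $\tilde x$ over all $\tilde x$ with $\E|x-\tilde x|^2\le\delta^2R^2$.
\end{definition}

This is the rate--distortion function in nats. It is at most the entropy of a discrete $Q$, and at most the logarithm of the number of balls of radius $\delta R$ needed to cover the support. A manifold covered by $(C/\delta)^m$ such balls thus has $k_\delta\le m\log(C/\delta)$.

\subsection{Heads, readouts and samplers}

A network in the class $\Fc_d$ of \citet{source} outputs $Wh_i(z,t)+\mu_0$ at position $i$. The \emph{head} $W\in\R^{n\times d}$ and the bias $\mu_0$ are shared by all positions and times, and $h_i$ is an arbitrary function of the noisy grid. Let $\bW=I_T\otimes W$.

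For a given $W$, the minimiser of the clean-data loss agrees with $D_\gamma$ on $\ran\bW$ and is constant on the complement. What the network can learn is therefore $\bW^\top D_\gamma$. Velocity and noise prediction give the same function after a known affine conversion.

\begin{definition}[Readout and sampler]\label{def:readout}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The \emph{exact readout} is $g_\gamma=\bW^\top D_\gamma$. A learned readout $\hat g$ is a measurable function of $(\gamma,y)$ that may depend in any way on $Q$, on $W$ and on the randomness of training. It is \emph{$\epsilon$-accurate} if
\[
 \E\,|\hat g_\gamma(y_\gamma)-g_\gamma(y_\gamma)|^2\le\epsilon^2R^2\qquad\text{for every }\gamma>0,
\]
where $y_\gamma$ is independent of $(W,\hat g)$ and the expectation covers all three.
\item A \emph{sampler} is a randomised algorithm that knows $R$ and $W$, evaluates $\hat g$ at adaptively chosen points $(\gamma,y)$, and returns $\hat x$. Its error is
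\[
 \Err=\E\,\Wc_1\bigl(\Law(\hat x\mid W,\hat g),\,Q\bigr),
\]
where $\Wc_1$ is the Wasserstein distance of order one.
\end{enumerate}
\end{definition}

The conditioning in (b) means that one trained network must produce all the samples.

A \emph{Gaussian head} has independent $\mathcal N(0,1/d)$ entries and is frozen before training. It satisfies $\E|\bW^\top v|^2=|v|^2$, so the readout has scale $R$ and $\epsilon$ is a relative error on the part of the denoiser that the head can express. Accuracy does not require the reducible error to be small.

\section{Current practice: the rank must follow the linear span}\label{sec:barrier}

When the covariance is isotropic, velocity, noise and clean-data prediction, scalar preconditioning, the Wiener offload and tangent projection all have one form. The field is a combination of $z$ and the network output, with scalar coefficients that may depend on the state \citep[Table~1]{source}. A trajectory then stays in the span of the head, the bias and the noise drawn so far. An ODE sampler draws noise once, however many steps it takes.

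\begin{theorem}[Two barriers at logarithmic intrinsic dimension]\label{thm:barrier}
Let $T=1$.
\begin{enumerate}[label=(\alph*)]
\item \emph{The usual samplers fail with every head.} Let $Q$ be uniform on $\{\pm Ru_1,\dots,\pm Ru_n\}$ for an orthonormal basis $(u_i)$. Let $W$ and $\mu_0$ be arbitrary, with $d+1\le n/2$. Suppose $\hat x\in\ran W+\spn(\mu_0,\xi_1,\dots,\xi_K)$, where the $\xi_l$ are independent standard Gaussian vectors. Then
\[
 \Wc_1(\Law(\hat x),Q)\ \ge\ R\Bigl(1-\frac{d+1+3K+8\log n}{n}\Bigr).
\]
\item \emph{The loss-minimising head fails with every sampler.} Let $R^2=n\ge40$ and $1\le d<n/5$. Consider any procedure that generates $\hat x$ from the mean, covariance and norm of the data and from unlimited exact outputs of the minimiser over $\Fc_d$ of the clean-data loss with $t$ uniform. There is a centred $Q$ on the sphere of radius $R$, with entropy at most $2\log(2n)$, for which
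\[
 \Wc_1(\Law(\hat x),Q)\ \ge\ \frac R{\sqrt2}\Bigl(1-\frac{3+8\log n}{n}\Bigr).
\]
\end{enumerate}
\end{theorem}

All proofs are in Appendix~\ref{app:proofs}. Returning the origin has error $R$, so in (a) a head of rank $o(n)$ gains nothing asymptotically when $K=o(n)$. Part (b) shows that changing the sampler is not enough. The loss can spend the whole head on one factor of the data and record nothing about another.

\section{The upper bound: rebuilding the denoiser from its increments}\label{sec:upper}

For a matrix $J$ write $\abs(J)=(J^\top J)^{1/2}$. Its polar decomposition $J=U\abs(J)$ has $\|U\|_{\rm op}\le1$ and $U^\top J=\abs(J)$. We take $U=0$ when $J=0$.

By \eqref{eq:facts}, the readout has Jacobian $J_\gamma=\bW^\top A_\gamma$ and increments $dg_\gamma=J_\gamma\,d\widetilde{\mathsf B}_\gamma$. Mapping these increments back to $\R^{\nb}$ with the polar factor of $J_\gamma$ gives
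\[
 U_\gamma^\top dg_\gamma=\abs(J_\gamma)\,d\widetilde{\mathsf B}_\gamma,\qquad\text{whereas}\qquad dD_\gamma=A_\gamma\,d\widetilde{\mathsf B}_\gamma .
\]
The two coefficients are close in every dimension.

\begin{lemma}[Polar sketch]\label{lem:sketch}
For a fixed positive semidefinite $A\in\R^{\nb\times\nb}$ and a Gaussian head,
\[
 \E\,\bigl\|A-\abs(\bW^\top A)\bigr\|_F^2\ \le\ \frac{3(\tr A)^2}{d}.
\]
\end{lemma}

By contrast, the unbiased linear estimate $\bW\bW^\top A$ has mean squared error of order $(n/d)\|A\|_F^2$. The polar factor depends on the state, and this dependence removes the factor $n$.

\subsection{The polar sampler}

Fix a horizon $\Gamma$, a number of steps $N\ge2$ and $\epsilon\in(0,1]$. Put $\eta=\Gamma/N$ and $\gamma_j=j\eta$. Starting from $\hat y_0=\widehat D_0=0$, repeat for $j=0,\dots,N-1$:
\begin{align}
 \hat y_{j+1}&=\hat y_j+\eta\widehat D_j+\sqrt\eta\,\xi_j,\label{eq:step-y}\\
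 \widehat D_{j+1}&=\widehat D_j+U_j^\top\bigl(\hat g_{\gamma_{j+1}}(\hat y_{j+1})-\hat g_{\gamma_j}(\hat y_j)\bigr).\label{eq:step-D}
\end{align}
Here $\xi_j$ is standard Gaussian, and $U_j$ is the polar factor of an estimate $\widehat J_j$ of the Jacobian at $\hat y_j$. The output $\hat x$ is the projection of $\widehat D_N$ onto the ball of radius $R$.

Mean-square accuracy says nothing about derivatives, so the Jacobian is estimated from values. Set $\widehat J_0=\widehat J_1=0$; these two steps need no queries. For $j\ge2$ set
\begin{equation}\label{eq:jac}
 \widehat J_j=\frac1{M\tau_j}\sum_{l=1}^M\hat g_{\gamma_{j-1}}\Bigl(\tfrac{j-1}{j}\hat y_j+\tau_j\xi_{jl}\Bigr)\,\xi_{jl}^\top\,\mathbf 1\{|\xi_{jl}|^2\le L\},
\end{equation}
with independent standard Gaussian probes $\xi_{jl}$ and
\[
 \tau_j^2=\eta\,\frac{j-1}{j},\qquad L=2(\nb+2)+8\log\frac1\epsilon,\qquad M=\lceil L/\epsilon^2\rceil .
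\]
Each probe adds back one step of noise. On the true path it therefore has exactly the law under which the readout is accurate.

\begin{theorem}[Rank $k^2$ suffices]\label{thm:upper}
Let $Q$ be any centred law in the ball of radius $R$, let $W$ be a Gaussian head, and let $\hat g$ be $\epsilon$-accurate. Suppose $s:=\Gamma R^2\ge1$, and put
\[
 \rho=\frac{\Ic(\Gamma)}d+\frac sN+N^2\epsilon^2 .
\]
\begin{enumerate}[label=(\alph*)]
\item \emph{The full denoiser is recovered.} If \eqref{eq:step-D} and \eqref{eq:jac} are run on the true path, with $y_{\gamma_j}$ in place of $\hat y_j$, then $\E|D_{\gamma_j}-\widehat D_j|^2\le CR^2\rho$ for all $j\le N$.
\item \emph{The noisy law is generated.} The sampler satisfies $\E\KL\bigl(\Law(y_\Gamma)\,\|\,\Law(\hat y_N\mid W,\hat g)\bigr)\le Cs\rho$.
\item \emph{The data are generated.} Let $0<\delta\le1$ and $k\ge\max\{1,k_\delta(Q)\}$. Suppose that
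\[
 d\ \ge\ C\,k^2/\delta^4
\]
and that $\hat g$ is $\epsilon$-accurate for $\epsilon=c\,\delta^8k^{-5/2}$. Then the choices $s=2k/\delta^2$ and $N=\lceil Ck^2/\delta^6\rceil$ give $\Err\le2\delta R$, with $\nb\cdot\mathrm{poly}(k/\delta)$ evaluations of $\hat g$.
\end{enumerate}
\end{theorem}

On the data of Theorem~\ref{thm:barrier}, rank $O(\log^2n)$ thus replaces rank $\Omega(n)$ at any fixed accuracy. For the data of part (a), isotropy makes the reducible error of clean-data prediction at rank $d$ equal to $1-d/n$ times its value at rank zero. A network can therefore leave almost all of the reducible error in place and still contain an accurate generator.

\begin{remark}[Tokens can share the rank]\label{rem:tokens}
Suppose each position has its own independent Gaussian head, and each token satisfies $|x_i|^2\le R^2/T$. Then Theorem~\ref{thm:upper} holds with $Td$ in place of $d$, so rank $Ck^2/(\delta^4T)$ per token suffices.
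\end{remark}

\section{The lower bound: why the square is necessary}\label{sec:lower}

A random projection of rank $O(k)$ already preserves the distances between $e^k$ points, so one might expect rank $O(k)$ to suffice. It does not, because recognising a data point is easier than reaching one.

\begin{theorem}[Below rank $k^2$ every sampler is slow]\label{thm:lower}
Let $T=1$, $16k\le d\le n/4$ and $k^2/d\ge C$. Let the head $W$ have any law that does not depend on $Q$, normalised so that
\begin{equation}\label{eq:norm}
 \E|W^\top v|^4\le3|v|^4\qquad\text{for all }v.
\end{equation}
Consider any sampler that makes at most $e^{ck^2/d}$ queries. There are a centred $Q$, uniform on at most $e^k$ points in the ball of radius $R$, and an $e^{-ck^2/d}$-accurate readout for which $\Err\ge R/4$.
\end{theorem}

Condition \eqref{eq:norm} only fixes the scale. It holds for Gaussian heads and for every head with orthonormal columns.

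The hard instance is a random code in a hidden subspace of dimension $2d$. Up to $\gamma R^2=k/2$, the noisy code looks like a Gaussian on that subspace, and the readout reveals only half of the subspace. By then the true process has gained excess energy of order $k$ in the other half, where noise fluctuates by $\sqrt d$. A sampler cannot put this energy into directions it does not know. If $k\gg\sqrt d$, all its later queries are atypical, and mean-square accuracy does not constrain the answers to them.

\begin{corollary}[The critical rank]\label{cor:critical}
Fix $\delta\in(0,1/10]$ and $p\ge9$, and let $T=1$. Let $d^*(n,k)$ be the least rank for which some data-independent head satisfying \eqref{eq:norm} and some sampler with $n^p$ queries achieve $\Err\le2\delta R$, for every centred $Q$ in the ball with $k_\delta(Q)\le k$ and every $n^{-p}$-accurate readout. There are $c',C'>0$, depending only on $\delta$ and $p$, such that for all large $n$ and $C'\log n\le k\le n/100$,
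\[
 c'\min\Bigl\{n,\frac{k^2}{\log n}\Bigr\}\ \le\ d^*(n,k)\ \le\ C'\min\{n,k^2\}.
\]
\end{corollary}

\section{Related work}\label{sec:related}

\paragraph{Width and prediction targets.}
\citet{rae} and \citet{source} bound the training loss of narrow networks, and the class $\Fc_d$ is taken from the latter. \citet{martin}, \citet{kang} and \citet{kim} analyse bottlenecks at the input, and \citet{rsb} study the bandwidth of the residual stream. Theorem~\ref{thm:upper} is consistent with the loss floors. It shows that a floor caused by output rank alone does not limit what can be generated.

\paragraph{Sampling with few coordinates.}
Subspace diffusion restricts the model to a subspace at high noise \citep{jing}. The closest result on samples is that of \citet{karimian}, who determine how many directions a truncated sampler must retain for Gaussian data with a power-law spectrum. They observe that weak directions add up in the Euclidean norm, which parallels the role of the Frobenius norm here. Their sampler fills the other directions with noise, whereas the polar sampler generates them. Control-theoretic models also use few learned channels \citep{mei,morteza}, but they change the dynamics and the training problem. Sliced score matching projects the loss of a full-rank model on fresh random directions \citep{sliced}; here the directions are fixed once and the other coordinates are never fitted.

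\paragraph{Intrinsic dimension and denoiser Jacobians.}
With a full denoiser, the number of steps adapts to intrinsic dimension \citep{lhc} and to entropy or rate--distortion \citep{aghapour}. From this literature we borrow the comparison along the true path \citep{chen} and the treatment of discretisation through mutual information. It is known that the local behaviour of a full score or denoiser encodes the geometry of the data \citep{stanczuk,kadkhodaie}, and that random sketches recover nearly low-rank matrices \citep{hmt}. The new steps are the reconstruction \eqref{eq:step-D} and its analysis through Lemma~\ref{lem:sketch}.

\paragraph{Query lower bounds.}
\citet{xun} prove query lower bounds for sampling from full score estimates. Theorem~\ref{thm:lower} uses their oracle model and their scheme: a random code, an oracle that gives null answers where accuracy permits, and a coupling with the null run. Their instance hides a noise level, which costs polynomially many queries. Ours hides a subspace from the head, which costs exponentially many in $k^2/d$.

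\section{Discussion}\label{sec:discussion}

\subsection{Principles for design}
\begin{enumerate}
\item \emph{Judge a head by what it lets the sampler recover.} On the same data, the head with the smallest reducible error can fail while a much narrower random head succeeds (Theorems~\ref{thm:barrier}(b) and~\ref{thm:upper}).
\item \emph{Let the network supply the geometry.} In \citet{source}, a state-dependent output map requires a known constraint. The polar factor is a state-dependent map obtained from the network itself.
\item \emph{Compare the rank with $k^2$.} For a data-independent head, the worst-case requirement is set by the square of the intrinsic dimension, up to the cap $n$ (Corollary~\ref{cor:critical}).
\end{enumerate}

\subsection{Beyond output rank}
The upper bound needs a network that reads its whole input. If each token first passes through a fixed linear embedding of rank $d$, the rows of the Jacobian lie in a fixed subspace and the construction gains nothing. Accuracy is assumed, not derived from a training algorithm. The powers of $\delta$ are not optimised, and no claim is made about practical speed.

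The lower bound concerns data-independent heads and worst-case errors. It does not cover exact readouts. Nor does it cover samplers that know the covariance, which would reveal the hidden subspace. Whether second-order statistics lower the exponent two is open, as is whether the rank can grow only logarithmically in $1/\delta$.

\section{Conclusion}
The linear span of the data determines how well a narrow head can fit the denoiser, but it does not determine what can be sampled from that head. For bounded data with known mean and radius, an accurate readout through a random head of rank $O(k^2)$ suffices at any fixed accuracy. Under worst-case inverse-polynomial errors and a polynomial query budget, no data-independent head improves on $\min\{n,k^2\}$ by more than a logarithmic factor.

\appendix
\section{Proofs}\label{app:proofs}

We write $P_E$ for the orthogonal projection onto a subspace $E$, and $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product.

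\subsection{The two barriers}

We use one estimate twice. Let $E$ be a uniformly random $K$-dimensional subspace of $\R^{n_0}$, where $n_0\ge n/2$, and let $v_1,\dots,v_n$ have norm at most one. For a unit vector $v$, the product of $|P_Ev|^2$ and an independent $\chi^2_{n_0}$ variable has law $\chi^2_K$. Jensen's inequality gives $\E\exp(n_0|P_Ev|^2/4)\le\E\exp(\chi^2_K/4)=2^{K/2}$. Summing over the $v_i$ and using Jensen's inequality again,
\begin{equation}\label{eq:max}
 \E\max_i|P_Ev_i|^2\le\frac{4\log n+2K\log2}{n_0}\le\frac{8\log n+3K}{n}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
\emph{(a)} The claim is empty if $K\ge n/2$, so assume otherwise. Put $E_0=\ran W+\spn(\mu_0)$. The space containing $\hat x$ is $E=E_0\oplus E_1$, where $E_1$ is a uniformly random $K$-dimensional subspace of $E_0^\perp$. Under any coupling,
\[
 |x-\hat x|\ge\sqrt{R^2-|P_Ex|^2}\ge R\Bigl(1-\frac{|P_{E_0}x|^2}{R^2}-\max_i|P_{E_1}u_i|^2\Bigr).
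\]
Isotropy gives $\E|P_{E_0}x|^2\le R^2(d+1)/n$, and \eqref{eq:max} bounds the last term.

\emph{(b)} Let $x=(x',x'')\in\R^d\times\R^{n-d}$ have independent blocks. The first is uniform on $\{\pm Re_i/\sqrt2\}$ for the standard basis $(e_i)$. The second is uniform on $\{\pm Ru_i/\sqrt2\}$ for an orthonormal basis $(u_i)$. The entropy is at most $2\log(2n)$, and the mean, covariance and norm do not depend on $(u_i)$.

The denoiser splits as $(D',D'')$. By independence and symmetry under signed permutations, $\int_0^1\Cov(D)\,dt$ is block diagonal with scalar blocks. The second scalar is at most $R^2/(2(n-d))$. For $t\le1/2$ we have $\gamma\ge1$, so $\E|x'-D'|^2\le2\log(2d)\le n/4=R^2/4$ and $\E|D'|^2\ge R^2/4$. The first scalar is therefore at least $R^2/(8d)$. Since $n>5d$, it is strictly the larger.

By the Eckart--Young theorem, the minimising network outputs $(D',0)$. This function does not depend on $(u_i)$, so neither does the law of $\hat x$. Let $E$ be a line in $\R^{n-d}$ containing $\hat x''$. As in (a), the distance from $\hat x$ to the support of $Q$ is at least $(R/\sqrt2)(1-\max_i|P_Eu_i|^2)$. Average over a uniformly random basis and apply \eqref{eq:max} with $K=1$. Some basis attains at least the average.
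\end{proof}

\subsection{The polar sketch}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
Both $A$ and $H=\abs(\bW^\top A)$ vanish on $\ker A$. We work on $\ran A$, where $A$ has orthonormal eigenvectors $u_a$ and eigenvalues $\lambda_a>0$. In this basis define
\[
 G_{ab}=u_a^\top(\bW\bW^\top-I)u_b,\qquad Z_{ab}=\frac{\lambda_a\lambda_b}{\lambda_a+\lambda_b}\,G_{ab}.
\]
Then $Z$ is symmetric and $H^2-A^2=AGA=AZ+ZA$.

\emph{The size of $Z$.} Let $u,v$ be unit vectors with token blocks $u_i,v_i$, and let $\Psi$ be the symmetric part of $\sum_iu_iv_i^\top$. Then $\|\Psi\|_F\le\sum_i|u_i||v_i|\le1$. Moreover $u^\top\bW\bW^\top v=\sum_{l\le d}w_l^\top\Psi w_l$, where the $w_l\sim\mathcal N(0,I/d)$ are the columns of $W$. This sum has mean $u^\top v$ and variance $2\|\Psi\|_F^2/d$. Hence $\E G_{ab}^2\le2/d$. Since $(\lambda_a+\lambda_b)^2\ge4\lambda_a\lambda_b$,
\begin{equation}\label{eq:Z}
 \E\|Z\|_F^2\le\frac14\sum_{a,b}\lambda_a\lambda_b\,\E G_{ab}^2\le\frac{(\tr A)^2}{2d}.
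\end{equation}

\emph{A deterministic comparison.} Put $X=H-A$ and $P=H+A\succ0$, and let $\mathcal L(Y)=(PY+YP)/2$. The map $\mathcal L$ is self-adjoint, and $\mathcal L(X)=H^2-A^2$. Define
\[
 Y=\mathcal L^{-1}(X)=2\int_0^\infty e^{-uP}Xe^{-uP}\,du .
\]
The integral shows that $\mathcal L^{-1}$ preserves the semidefinite order. Since $-P\preceq X\preceq P$ and $\mathcal L^{-1}(P)=I$, we get $\|Y\|_{\rm op}\le1$. In an eigenbasis of $P$, with eigenvalues $p_a$, symmetry of $X$ gives
\[
 \|PY\|_F^2=\sum_{a,b}\frac{2(p_a^2+p_b^2)}{(p_a+p_b)^2}\,X_{ab}^2\le2\|X\|_F^2 .
\]
As $2A=P-X$, it follows that $2\|AY\|_F\le(1+\sqrt2)\|X\|_F$. Therefore
\[
 \|X\|_F^2=\langle\mathcal L(Y),X\rangle=\langle Y,H^2-A^2\rangle=2\langle AY,Z\rangle\le(1+\sqrt2)\|X\|_F\|Z\|_F .
\]
Thus $\|X\|_F^2\le6\|Z\|_F^2$, and \eqref{eq:Z} completes the proof.
\end{proof}

\subsection{The upper bound}

In this subsection $\widehat J_j$, $U_j$ and $\widehat D_j$ are computed from the true path unless stated otherwise. Let $\omega$ collect $W$, $\hat g$ and all the probes $\xi_{jl}$. It is independent of $x$ and of the path. In particular $A_\gamma$ is independent of $W$. We repeatedly use $\E\|\bW^\top X\|_F^2=\E\|X\|_F^2$ for matrices $X$ independent of $W$.

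\begin{lemma}[Variation of the posterior covariance]\label{lem:variation}
For $0\le u_0\le u_1\le\dots\le u_m$, we have $\sum_i\E\|A_{u_{i+1}}-A_{u_i}\|_F^2\le9R^4$.
\end{lemma}
\begin{proof}
Write $A_\gamma=\E[xx^\top\mid y_\gamma]-D_\gamma D_\gamma^\top$. The first term is a martingale of Frobenius norm at most $R^2$, so its expected squared increments sum to at most $R^4$. For the second, $\|DD^\top-D'D'^\top\|_F\le2R|D-D'|$, and $D_\gamma$ is a martingale of norm at most $R$. Its contribution is thus at most $4R^4$. Minkowski's inequality gives $(1+2)^2R^4$.
\end{proof}

\begin{lemma}[Jacobians from values]\label{lem:jacobian}
With $J_u=\bW^\top A_u$,
\[
 \mathcal J:=\sum_{j=0}^{N-1}\int_{\gamma_j}^{\gamma_{j+1}}\E\|\widehat J_j-J_u\|_F^2\,du\ \le\ 56\,\eta R^4+96\,N\epsilon^2R^2 .
\]
\end{lemma}
\begin{proof}
The terms $j=0,1$ contribute at most $2\eta R^4$, because $\|A_u\|_F\le R^2$.

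Fix $j\ge2$ and one probe $\xi$, and put $\tilde\xi=\xi\mathbf 1\{|\xi|^2\le L\}$. By the bridge property, the probe point and $y_{\gamma_j}$ have the joint law of $y_{\gamma_{j-1}}$ and $y_{\gamma_j}$. Let $g'$ and $\hat g'$ be the exact and learned readouts at the probe point. Then
\[
 \E|g'|^2\le R^2,\qquad \E|\hat g'-g'|^2\le\epsilon^2R^2,\qquad \E|\hat g'|^2\le4R^2 .
\]
Write $\E'$ for expectation given $(W,\hat g,y_{\gamma_j})$, and put $\bar A_j=\E[A_{\gamma_{j-1}}\mid y_{\gamma_j}]$. Gaussian integration by parts gives $\E'[g'\xi^\top]=\tau_j\bW^\top\bar A_j$. Hence
\begin{equation}\label{eq:three}
 \tau_j(\widehat J_j-\bW^\top\bar A_j)=\tau_j(\widehat J_j-\E'\widehat J_j)+\E'[(\hat g'-g')\tilde\xi^\top]-\E'[g'(\xi-\tilde\xi)^\top].
\end{equation}
The first term on the right has mean square at most $L\,\E|\hat g'|^2/M\le4\epsilon^2R^2$.

For the other two we use the following consequence of the Cauchy--Schwarz inequality, applied row by row: if $\E'[vv^\top]\preceq\theta I$, then $\|\E'[uv^\top]\|_F^2\le\theta\,\E'|u|^2$. For $v=\tilde\xi$ we may take $\theta=1$. For $v=\xi-\tilde\xi$, rotational symmetry gives
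\[
 \theta=\nb^{-1}\E\bigl[|\xi|^2\mathbf 1\{|\xi|^2>L\}\bigr]=\Pr(\chi^2_{\nb+2}>L)\le2^{(\nb+2)/2}e^{-L/4}\le\epsilon^2 .
\]
Each of the last two terms in \eqref{eq:three} therefore has mean square at most $\epsilon^2R^2$. Since $\tau_j^2\ge\eta/2$,
\[
 \eta\,\E\|\widehat J_j-\bW^\top\bar A_j\|_F^2\le32\,\epsilon^2R^2 .
\]

Now write
\[
 \widehat J_j-J_u=(\widehat J_j-\bW^\top\bar A_j)+\bW^\top(\bar A_j-A_{\gamma_j})+\bW^\top(A_{\gamma_j}-A_u).
\]
Conditional Jensen and Lemma~\ref{lem:variation} give $\sum_j\E\|\bar A_j-A_{\gamma_j}\|_F^2\le9R^4$. For each $v\in[0,\eta]$, the same lemma gives $\sum_j\E\|A_{\gamma_j+v}-A_{\gamma_j}\|_F^2\le9R^4$. Altogether $\mathcal J\le2\eta R^4+3(32N\epsilon^2R^2+18\eta R^4)$.
\end{proof}

We also need the inequality of \citet{ay}: for matrices $J,J'$ of the same size,
\begin{equation}\label{eq:ay}
 \|\abs(J)-\abs(J')\|_F\le\sqrt2\,\|J-J'\|_F .
\end{equation}
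The rectangular case follows from the square one by padding with zeros.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{(a)} Let $\zeta_j=(\hat g_{\gamma_j}-g_{\gamma_j})(y_{\gamma_j})$ for $j\ge1$, and $\zeta_0=0$. Since $D_0=\widehat D_0=0$, equations \eqref{eq:facts} and \eqref{eq:step-D} give
\begin{equation}\label{eq:error}
 D_{\gamma_m}-\widehat D_m=\sum_{j<m}\int_{\gamma_j}^{\gamma_{j+1}}(A_u-U_j^\top J_u)\,d\widetilde{\mathsf B}_u-\sum_{j<m}U_j^\top(\zeta_{j+1}-\zeta_j).
\end{equation}
The second sum has root mean square at most $2N\epsilon R$, because $\|U_j\|_{\rm op}\le1$.

The matrix $U_j$ is a function of $\omega$ and $y_{\gamma_j}$. The first sum is therefore an It\^o integral in the filtration of the path enlarged by $\omega$, in which $\widetilde{\mathsf B}$ is still a Brownian motion. Using $U_j^\top\widehat J_j=\abs(\widehat J_j)$, its integrand equals
\[
 \bigl(A_u-\abs(J_u)\bigr)+\bigl(\abs(J_u)-\abs(\widehat J_j)\bigr)+U_j^\top(\widehat J_j-J_u).
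\]
By \eqref{eq:ay}, the squared Frobenius norm of the integrand is at most $2\|A_u-\abs(J_u)\|_F^2+12\|\widehat J_j-J_u\|_F^2$. Apply Lemma~\ref{lem:sketch} conditionally on $A_u$. With $\tr A_u\le R^2$ and \eqref{eq:facts}, this gives
\begin{equation}\label{eq:use}
 \int_0^\Gamma\E\|A_u-\abs(J_u)\|_F^2\,du\le\frac{3R^2}d\int_0^\Gamma\E\tr A_u\,du=\frac{6R^2\,\Ic(\Gamma)}d .
\end{equation}
The It\^o isometry, Lemma~\ref{lem:jacobian} and $\eta R^2=s/N$ now yield
\[
 \E|D_{\gamma_m}-\widehat D_m|^2\le\frac{24R^2\,\Ic(\Gamma)}d+24\,\mathcal J+8N^2\epsilon^2R^2\le CR^2\rho .
\]

\emph{(b)} Fix $\omega$. Then $\widehat D_j$ is a deterministic function of the path at the times $\gamma_1,\dots,\gamma_j$. Let $\mathbb P$ be the law of $(y_{\gamma_1},\dots,y_{\gamma_N})$, and let $\widehat{\mathbb P}_\omega$ be the law of the sampler's sequence $(\hat y_1,\dots,\hat y_N)$.

Given the past, the next increment under $\widehat{\mathbb P}_\omega$ is $\mathcal N(\eta\widehat D_j,\eta I)$. Under $\mathbb P$ it is the posterior mixture of the laws $\mathcal N(\eta x,\eta I)$. The divergence of a mixture from a fixed law equals the average divergence of its components minus the mutual information between the component and the observation. Here each component contributes $\eta|x-\widehat D_j|^2/2$. By the chain rule and the bridge property, the information terms sum to $\Ic(\Gamma)$. Hence
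\[
 \E\KL(\mathbb P\,\|\,\widehat{\mathbb P}_\omega)=\frac\eta2\sum_{j<N}\Bigl(\E\tr A_{\gamma_j}+\E|D_{\gamma_j}-\widehat D_j|^2\Bigr)-\Ic(\Gamma).
\]
The function $\E\tr A_\gamma$ is nonincreasing and at most $R^2$, so its left Riemann sum exceeds its integral $2\,\Ic(\Gamma)$ by at most $\eta R^2$. With (a) and $s\ge1$,
\begin{equation}\label{eq:kl}
 \E\KL(\mathbb P\,\|\,\widehat{\mathbb P}_\omega)\le\frac s{2N}+Cs\rho\le Cs\rho .
\end{equation}
Passing to the last coordinate and averaging over the probes can only decrease the divergence.

\emph{(c)} Let $\check x$ be the output computed from the true path. Projection onto the ball does not increase the distance to $x$, so by (a)
\[
 \E|x-\check x|\le\sqrt{2\,\Ic(\Gamma)/\Gamma}+CR\sqrt\rho .
\]
Given $\omega$, the vector $x$ has law $Q$. The outputs $\check x$ and $\hat x$ are the same ball-valued function of sequences with laws $\mathbb P$ and $\widehat{\mathbb P}_\omega$. The $\Wc_1$ distance between their conditional laws is thus at most $2R$ times the total variation distance between $\mathbb P$ and $\widehat{\mathbb P}_\omega$. Pinsker's inequality, \eqref{eq:kl} and the convexity of $\Wc_1$ give
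\begin{equation}\label{eq:err}
 \Err\le R\Bigl(\sqrt{2\,\Ic(\Gamma)/s}+C\sqrt{s\rho}\Bigr).
\end{equation}

Let $\tilde x$ satisfy $\E|x-\tilde x|^2\le\delta^2R^2$, with $(x,\tilde x)$ independent of $\mathsf B$. Then $\Ic(\Gamma)$ is at most the information between $x$ and $\tilde x$ plus the conditional information between $x$ and $y_\Gamma$ given $\tilde x$. Comparison with $\mathcal N(\Gamma\tilde x,\Gamma I)$ bounds the latter by $\Gamma\delta^2R^2/2=k$. Taking the infimum over $\tilde x$ gives $\Ic(\Gamma)\le2k$. The first term in \eqref{eq:err} is then at most $\sqrt2\,\delta R$, and
\[
 s\rho\le\frac{4k^2}{\delta^2d}+\frac{4k^2}{\delta^4N}+\frac{2kN^2\epsilon^2}{\delta^2}.
\]
Choose the constants in $d$ and $N$ large, and then the constant in $\epsilon$ small. The right side becomes an arbitrarily small multiple of $\delta^2$, so $\Err\le2\delta R$. The number of queries is at most $N(M+2)=\nb\cdot\mathrm{poly}(k/\delta)$.
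\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:tokens}]
With independent heads, $\E G_{ab}^2\le(2/d)\sum_i|u_{a,i}|^2|u_{b,i}|^2$, where $u_{a,i}$ is the $i$-th token block of $u_a$. The first inequality in \eqref{eq:Z} then gives $\E\|Z\|_F^2\le\sum_i(\tr A^{(i)})^2/(2d)$, where $A^{(i)}$ is the $i$-th diagonal block of $A$. For a posterior covariance, $\tr A^{(i)}\le R^2/T$, so this is at most $R^2\tr A/(2Td)$. Thus \eqref{eq:use} holds with $Td$ in place of $d$. The rest of the proof is unchanged.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put
\[
 r=2d,\qquad \lambda=\frac{R^2}{2r},\qquad \gamma_*=\frac k{2R^2},\qquad a=\gamma_*\lambda=\frac k{8d},\qquad m=\lfloor e^k/2\rfloor .
\]
The hypotheses give $r\ge32k$ and $k\ge16k^2/d$, so $k$ exceeds a large constant.

\emph{Step 1: a code that looks Gaussian.}
Draw $x_1,\dots,x_m$ independently from $\nu_0=\mathcal N(0,\lambda I_r)$, and let $Q_0$ be uniform on $\{\pm x_j\}$. By the chi-square tail bounds, all the norms lie in $[R/2,R]$ except with probability $2me^{-r/16}\le e^{-k}$.

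Let $\kappa^2$ be the chi-square divergence of the law of $y_{2\gamma_*}$ under $Q_0$ from its law under $\nu_0$. Let $\ell(x,y)$ be the density of $y_{2\gamma_*}$ given $x$, relative to its law under $\nu_0$. If $x\sim\nu_0$ and $y$ is an independent draw from that law, then $\E[\ell\mid y]=1$, and a Gaussian integral gives $\E\ell^2=(1+2a)^r\le e^{k/2}$. Each half of the code, $\{x_j\}$ or $\{-x_j\}$, has likelihood ratio $m^{-1}\sum_j\ell(\pm x_j,y)$, and hence expected divergence at most $e^{k/2}/m$. By convexity, $\E\kappa^2\le e^{k/2}/m\le3e^{-k/2}$. By Markov's inequality we can fix a code with
\[
 R/2\le|x_j|\le R\quad\text{for all }j,\qquad \kappa^2\le6e^{-k/2}.
\]

For a linear isometry $O:\R^r\to\R^n$ with range $S$, let $Q$ be the image of $Q_0$ and let $\nu=\mathcal N(0,\lambda P_S)$. The embedding does not change $\kappa$. The denoiser of $\nu$ is
\[
 D^\nu_\gamma(y)=\frac\lambda{1+\gamma\lambda}\,P_Sy .
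\]
Put $\Delta_\gamma=(D_\gamma-D^\nu_\gamma)(y_\gamma)$. Writing $y_\gamma=\gamma x+\sqrt\gamma\,\xi$ with $x\sim Q$, we have $|D_\gamma|\le R$ and $|D^\nu_\gamma|\le R+\frac12\sqrt\lambda\,|P_S\xi|$. Since $\E|P_S\xi|^4\le3r^2$,
\begin{equation}\label{eq:fourth}
 \E_Q|\Delta_\gamma|^4\le81R^4\qquad\text{for all }\gamma.
\end{equation}

\emph{Step 2: the two denoisers agree for $\gamma\le\gamma_*$.}
Let $V=(y_{2\gamma_*}-y_{\gamma_*})/\gamma_*$. It equals $x$ plus Gaussian noise of covariance $I/\gamma_*$ that is independent of $(x,y_\gamma)$. Hence $\E_Q[V\mid y_\gamma]=D_\gamma$ and $\E_\nu[V\mid y_\gamma]=D^\nu_\gamma$. Under $\nu$, the conditional covariance of $V$ is at most $(\lambda+1/\gamma_*)I\preceq R^2I$.

By the bridge property, the likelihood ratio $\Lambda$ of the two path laws on $[0,2\gamma_*]$ depends only on $y_{2\gamma_*}$, so $\E_\nu(\Lambda-1)^2=\kappa^2$. Let $u=\Delta_\gamma/|\Delta_\gamma|$, with $u=0$ when $\Delta_\gamma=0$. This is a function of $y_\gamma$, and so
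\[
 \E_Q|\Delta_\gamma|=\E_Q\langle u,V-D^\nu_\gamma\rangle=\E_\nu\bigl[(\Lambda-1)\langle u,V-D^\nu_\gamma\rangle\bigr]\le\kappa R .
\]
H\"older's inequality and \eqref{eq:fourth} give
\begin{equation}\label{eq:early}
 \E_Q|\Delta_\gamma|^2\le(\kappa R)^{2/3}(81R^4)^{1/3}\le5\kappa^{2/3}R^2 .
\end{equation}

\emph{Step 3: a typical set for $\gamma>\gamma_*$.}
Given $W$, define
\[
 S_1=\ran(P_SW),\qquad S_2=S\cap S_1^\perp,\qquad S_3=(S+\ran W)^\perp .
\]
For $v\in S_2$ we have $W^\top v=(P_SW)^\top v=0$. Hence $S_2\oplus S_3=E$, where $E=(S_1+\ran W)^\perp$. The dimensions $r_2$ of $S_2$ and $r_3$ of $S_3$ are both at least $d$, because $r=2d$ and $n\ge4d$. Let
\[
 \mathcal T=\Bigl\{y:\ \frac{|P_{S_2}y|^2}{r_2}>\sqrt{1+a}\ \frac{|P_{S_3}y|^2}{r_3}\Bigr\}.
\]
Let $F=(\chi^2_{r_2}/r_2)/(\chi^2_{r_3}/r_3)$, with independent numerator and denominator. Since $a\le1$ and $da^2=k^2/(64d)$, the chi-square tail bounds give an absolute $c_0>0$ with
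\[
 \Pr\bigl(|\log F|\ge\tfrac12\log(1+a)\bigr)\le\pi_0:=4e^{-c_0k^2/d}.
\]

Under $\nu$ at time $\gamma_*$, the ratio of the two normalised energies has the law of $(1+a)F$. Thus $\Pr_\nu(y_{\gamma_*}\notin\mathcal T)\le\pi_0$, and $\Pr_Q(y_{\gamma_*}\notin\mathcal T)\le\pi_0+\kappa$. Given $x$, the variable $|P_{S_2}y_\gamma|^2/\gamma$ is noncentral chi-square with noncentrality $\gamma|P_{S_2}x|^2$, so it is stochastically increasing in $\gamma$. The variable $|P_{S_3}y_\gamma|^2/\gamma$ is an independent central chi-square. Therefore, for every $W$ and $O$,
\begin{equation}\label{eq:late}
 \Pr\nolimits_Q(y_\gamma\notin\mathcal T)\le\pi_0+\kappa\qquad\text{for all }\gamma\ge\gamma_* .
\end{equation}

\emph{Step 4: the readout.}
Define
\[
 \hat g_\gamma(y)=\begin{cases}W^\top D_\gamma(y)&\text{if }\gamma>\gamma_*\text{ and }y\in\mathcal T,\\ W^\top D^\nu_\gamma(y)&\text{otherwise.}\end{cases}
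\]
Fix $O$, and note that $\Delta_\gamma$ is independent of $W$. For $\gamma\le\gamma_*$, \eqref{eq:norm} and \eqref{eq:early} bound the mean squared error by $5\sqrt3\,\kappa^{2/3}R^2$. For $\gamma>\gamma_*$, the Cauchy--Schwarz inequality with \eqref{eq:norm}, \eqref{eq:fourth} and \eqref{eq:late} bounds it by $16R^2\sqrt{\pi_0+\kappa}$. Since $k\ge k^2/d\ge C$, both bounds are at most $e^{-2ck^2/d}R^2$ for a small $c$ and a large $C$. So $\hat g$ is $e^{-ck^2/d}$-accurate for every $O$.

\emph{Step 5: the sampler does not find the typical set.}
Let $O$ be uniformly random, independent of $W$ and of the sampler's random seed. Consider the \emph{null run}, in which every query is answered by $W^\top D^\nu_\gamma(y)$. These answers depend on $O$ only through $P_SW$. All queries and the output of the null run are therefore functions of $W$, $P_SW$ and the seed.

Given these three, $E$ is fixed and $S_2$ is a uniformly random $r_2$-dimensional subspace of $E$. To see this, consider the compact group of orthogonal maps that fix $\ran W$ pointwise. It preserves the law of $S$, and the map $S\mapsto P_SW$ is equivariant under it. The conditional law of $S$ given $P_SW$ is thus invariant under the stabiliser of $P_SW$, which is the orthogonal group of $E$.

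If a query $y$ has $P_Ey=0$, then $y\notin\mathcal T$. Otherwise the ratio of its two normalised energies has the conditional law of $F$, so $y\in\mathcal T$ with probability at most $\pi_0$. The true run agrees with the null run unless some query of the null run lies in $\mathcal T$. This has probability at most $e^{ck^2/d}\pi_0\le1/8$, for $c\le c_0/2$ and large $C$.

\emph{Step 6: the null output misses the code.}
Given $W$, $S$ and the seed, the null output $\hat x$ is fixed, and each $Ox_j/|x_j|$ is uniform on the unit sphere of $S$. The cap of unit vectors having inner product above $1/2$ with a fixed vector of norm at most one has measure at most $e^{-r/8}$. Hence, except with probability $e^ke^{-r/8}\le1/8$, every atom $v$ of $Q$ satisfies $\langle\hat x,v\rangle\le\frac12|\hat x||v|$. This implies $|\hat x-v|\ge\frac{\sqrt3}2|v|\ge\frac{\sqrt3}4R$.

By Step 5, the true output is at distance at least $\sqrt3R/4$ from the support of $Q$ with probability at least $3/4$. The distance $\Wc_1$ is at least the expected distance to the support. The average of $\Err$ over $O$ is therefore at least $3\sqrt3R/16>R/4$, and some $O$ attains at least the average.
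\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
For fixed $\delta$, Theorem~\ref{thm:upper}(c) uses rank $O(k^2)$, accuracy of order $k^{-5/2}$ and $O(nk^7)$ queries. The last two fit the budget for large $n$, since $k\le n$. Rank $n$ also suffices. For $W=I$ the left side of \eqref{eq:use} vanishes, and the rest of the proof uses only $\E|W^\top v|^2=|v|^2$.

For the lower bound let $d=\lfloor\min\{n/4,\ ck^2/(p\log n)\}\rfloor$, with $c$ from Theorem~\ref{thm:lower}. For large $n$ and $C'$, the range of $k$ ensures that $d\ge16k$ and $k^2/d\ge C$. Also $e^{ck^2/d}\ge n^p$. The law given by Theorem~\ref{thm:lower} has $k_\delta\le k$ and forces $\Err\ge R/4>2\delta R$, so rank $d$ does not suffice. A head of smaller rank can be padded with zero columns, so no smaller rank suffices either.
\end{proof}

\end{document}
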